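# FastHuber: Subquadratic Robust Periodograms at All Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust periodograms reveal periodic components in time series that contain outliers. The ordinary periodogram of $N$ samples costs one FFT, whereas a robust one is computed by a separate regression at each frequency, in quadratic time. In this paper we ask whether the quadratic cost is necessary, and prove that it is not. For the zero-padded Huber-periodogram of RobustPeriod, we compute every ordinate to relative error $\varepsilon$ in time $\tilde O(\min\{N\varepsilon^{-4/3},N^{5/3}\})$ on every input. If the samples do not pile up at the Huber threshold, relative error $N^{-1/2}$ takes near-linear time and arbitrary precision takes time $\tilde O(N^{4/3})$. Fisher's statistic and the Huber-ACF inherit these bounds. We also compute the LAD- and quantile periodograms without intercept exactly, in randomized time $\tilde O(N^{3/2})$. For general convex piecewise quadratic losses, we solve all $N$ regressions to arbitrary accuracy in deterministic time $\tilde O(N^{5/3})$.

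**Keywords:** time series; periodicity detection; Huber-periodogram; quantile periodogram; ACF; FFT

## 1 Introduction

Periodicity detection supports the monitoring and forecasting of long time series. Its two basic tools, the periodogram and the autocorrelation function (ACF), are cheap because the FFT computes both. They are also sensitive to outliers. RobustPeriod [1] therefore pads the series with zeros and fits a sinusoid at each frequency under the Huber loss. It applies Fisher's test to the resulting Huber-periodogram, and obtains a Huber-ACF from it by an inverse FFT.

That last step takes $O(N\log N)$ time, but its input comes from order $N$ regressions on $N$ samples each. Sharing work among these regressions is difficult. A robust loss treats a sample differently according to its residual, so each frequency splits the samples in its own way, and the split depends on the unknown fit. The linearity behind the FFT is lost.

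Existing methods either pay the quadratic cost or change the statistic. For example, RobustPeriod saves time by substituting ordinary ordinates outside one octave, which still leaves quadratic work at any fixed wavelet level.

In this paper we propose FastHuber, a framework that computes the regression-based statistics themselves. We first reorder time so that many frequencies become slowly varying together. Their sinusoids then rarely cross, and one plane sweep serves all of them. Next, we use Parseval's identity to show that most Huber fits are small, so that only samples near the threshold need individual treatment. Finally, we show that the $N$ quantile regressions of any series change only $O(N^{3/2})$ residual signs in total, and we find the fits in about that time.

In summary, these robust periodograms can be computed polynomially faster than by visiting every sample at every frequency. The results hold for every length $N$ and need no stochastic model. To our knowledge, they are the first subquadratic bounds of this kind.

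## 2 Related Work

Work on robust periodograms follows two routes: 1) robust harmonic regression; 2) Fourier analysis of a transformed series. The first includes the M-periodogram [3], the LAD- and quantile periodograms [4, 5, 6], the Huber-periodogram [1, 2], and the recent asymmetric Huber periodogram [7]. These are computed frequency by frequency, using linear programming, ADMM or reweighted least squares. Even a linear-time solver for each regression [11, 12] gives quadratic total time.

The second route was taken by Hagemann [8], who points out that it permits the FFT. The two routes are asymptotically related under stochastic assumptions [4, 6], but this gives no error bound for a given series. Fast periodograms in astronomy [9, 10] concern least squares. Sketches for M-estimators [14] approximate the objective within a factor $1+\varepsilon$, which is too coarse here (Section 4.2).

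We use several ideas from elsewhere. Splitting time into progressions on which a character varies slowly goes back to Roth [15]. Our crossing bound is a discrete form of Pólya's generalized Rolle theorem [16], and the sweep follows Bentley and Ottmann [17]. Portnoy and Koenker [13] accelerate one quantile regression by aggregating samples whose residual signs are predictable. Sampling only the correction to an exact gradient is the idea of SVRG [18]. Sampling constraints to isolate a region with few violations is standard in computational geometry [19].

## 3 Methodology

### 3.1 Framework Overview

Let $x_0,\dots,x_{N-1}$ be real, where $N\ge4$ includes any padding. Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle b,z\rangle=\operatorname{Re}(\bar bz)$ and $z_{k,t}=e^{2\pi ikt/N}$. The periodogram with loss $\rho$ is defined by

$$
F_k(b)=\sum_{t=0}^{N-1}\rho\big(x_t-\langle b,z_{k,t}\rangle\big),\qquad b_k\in\arg\min F_k,\qquad P_k=\frac N4|b_k|^2. \tag{1}
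$$

When $2k\equiv0\pmod N$, we take $b$ real. The Huber loss has $\rho(0)=0$ and derivative $\psi(u)=\max(-\zeta,\min(\zeta,u))$. The quantile loss is $\rho(u)=u(\tau-\mathbf 1\{u<0\})$ with $0<\tau<1$, and $\tau=1/2$ gives the LAD-periodogram.

In general, $\rho$ is convex, is piecewise quadratic with $O(1)$ pieces, and tends to infinity in both directions. Let $B\ge2$ bound the absolute values of the samples and of the coefficients of the pieces, and satisfy $\rho(u)\ge |u|/B-B$. Since $F_k(b_k)\le F_k(0)\le3NB^3$, all fitted values are at most $(NB)^{O(1)}$ in absolute value. The regressors are orthogonal with squared norm at least $N/2$. Hence all minimizers lie in a known box of half-side $R=(NB)^{O(1)}$. The same holds if an intercept is added for $k\ne0$.

We count operations on a real RAM that is given $\pi$ and the $N$th roots of unity. The notation $\tilde O$ hides powers of $\log N$ and of the logarithm of the inverse error. Success probabilities refer only to the algorithm's own random choices.

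FastHuber has three components: 1) reordering time into runs; 2) a sweep shared by many frequencies; 3) localization of the Huber and quantile fits by Parseval's identity.

### 3.2 Data Preprocessing

We first make groups of frequencies slowly varying.

**Lemma 3.1.** *For an integer $1\le Q<N$, the frequencies can be divided into $O(Q\log N)$ classes as follows. Each class has an integer $\ell\le Q$, a partition of the times into at most $16N/Q$ runs, and labels $j(t)\in\{0,\dots,\ell-1\}$. For each $k$ in the class,*

$$
z_{k,t}=u\,e^{i\delta_kj(t)},\qquad |\delta_k|(\ell-1)\le1, \tag{2}
$$

*where $u$ depends only on $k$ and the run of $t$. Each of these quantities can be computed in $O(\log N)$ time.*

*Proof.* Let $g$ be the order of $k$ in $\mathbb Z_N$. Put $M=g$ if $g\le Q$, and $M=N$ otherwise. Write $k/N=k'/M$ and $Q_M=\max(1,\lfloor QM/N\rfloor)$, so that $M/Q_M\le2N/Q$. Dirichlet's approximation theorem gives integers $q,\nu$ with

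$$
1\le q\le Q_M,\qquad qk'\equiv\nu\pmod M,\qquad|\nu|\le M/Q_M .
$$

Continued fractions find them in $O(\log N)$ time. The class of $k$ is $(M,q)$. There are at most $Q$ classes with $M=N$, and at most $Q+\sum_{g\mid N}Qg/N=O(Q\log N)$ others.

Let $a=\gcd(q,M)$. We claim that $a\le M/Q_M$. If $\nu\ne0$, this follows from $a\mid\nu$. If $\nu=0$, then $g\mid q$, so $g\le Q_M\le Q$ and $M=g$. As $Q<N$, the inequality $M\le Q_M$ forces $M=1$, and the claim holds again.

Addition of $q$ splits $\mathbb Z_M$ into $a$ cycles. Cut each cycle into consecutive blocks of length $\ell=\lceil Q_M/7\rceil$, the last possibly shorter. There are at most $a+M/\ell\le16N/Q$ blocks. A run consists of the times whose residues lie in one block, and $j(t)$ is the position in that block. It is found by inverting $q/a$ modulo $M/a$. Then (2) holds with $\delta_k=2\pi\nu/M$, because $|\delta_k|(\ell-1)\le2\pi/7$. ∎

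Several times in a run may share a label. On a run, a fitted sinusoid with an offset is a sequence $j\mapsto\mu+\langle b,ue^{i\delta_kj}\rangle$, which we call an *arc*. At each label we order arcs by value, breaking ties by frequency.

**Lemma 3.2.** *Two arcs on a run change order $O(1)$ times, and these changes can be found in $O(\log N)$ time.*

*Proof.* Call a sequence *simple* if we can split its domain into $O(1)$ intervals of constant sign in $O(\log N)$ time. All sequences below can be evaluated in constant time. If $\Delta v(j)=v(j+1)-v(j)$ is simple, then $v$ has $O(1)$ monotone pieces, so binary search shows that $v$ is simple.

Let $L_\delta v(j)=v(j+1)-2\cos\delta\,v(j)+v(j-1)$, where $|\delta|(\ell-1)\le1$. The sequence $c(j)=\cos\delta j$ is positive on the labels. For $W(j)=c(j)v(j+1)-c(j+1)v(j)$, we have

$$
W(j)-W(j-1)=c(j)L_\delta v(j),\qquad \Delta(v/c)(j)=\frac{W(j)}{c(j)c(j+1)}.
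$$

Thus, if $L_\delta v$ is simple, so are $W$, $v/c$ and $v$. If $h$ is the difference of arcs with frequencies $\delta$ and $\delta'$, then $L_\delta L_{\delta'}h$ is constant. Two applications show that $h$ is simple. ∎

### 3.3 Shared Sweep: Evaluate Many Regressions Together

#### 3.3.1 Fourier Sums below Sinusoids

The next lemma takes the place of the FFT when each frequency selects its own samples.

**Lemma 3.3.** *Let $S$ be a multiset of $1\le n\le N$ times, with real heights $\xi_t$ and weights $w_t$. For $K$ distinct frequencies $k$, let $\mu_k\in\mathbb R$ and $\beta_k\in\mathbb C$ be given. The sums*

$$
\sum_{t\in S:\ \xi_t\le\mu_k+\langle\beta_k,z_{k,t}\rangle}w_tz_{k,t}^{\,a},\qquad a=0,1,2, \tag{3}
$$

*can all be computed in deterministic time $\tilde O(N^{1/3}(nK)^{2/3})$. The error in each is at most $\eta$ times the sum of $|w_t|$ over its own terms.*

*Proof.* If $nK\le N$, sum directly. Otherwise put $m=\lceil(nK/N)^{1/3}\rceil$ and $Q=\lceil K/m\rceil$. Then $2\le m\le K$ and $Q<N$. Split the requested frequencies within each class of Lemma 3.1 into batches of size at most $m$. There are $\tilde O(K/m)$ batches.

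Fix a batch and a run. By (2), the exponent in $z_{k,t}^a=u^ae^{ia\delta_kj(t)}$ has modulus at most 2. A Taylor polynomial of degree $D=O(\log(2/\eta))$ therefore has error at most $\eta$ in each term. It suffices to compute exactly, for each arc, the sum of the vectors

$$
\big(w_t,\ w_tj(t),\ \dots,\ w_tj(t)^D\big)
$$

over the points $(j(t),\xi_t)$ on or below it. These vectors do not depend on the frequency.

Find all $O(m^2)$ order changes by Lemma 3.2. Process the changes and the points by increasing label, with changes first, keeping the arcs in a sorted array. At a given label, an arc involved in no change keeps its rank. We therefore only re-sort the involved arcs among the positions they already occupy.

For each point, binary search finds the ranks of the arcs on or above it. Add its vector to this range of ranks, using a binary tree that supports range addition and reading one entry. When an arc leaves a rank, and at the end, credit it with the increase at that rank since its arrival. Each event takes $\tilde O(1)$ time.

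Over all runs, a batch costs $\tilde O(n+m^2N/Q)=\tilde O(n)$. The total is $\tilde O(nK/m)$, as claimed. ∎

#### 3.3.2 General Losses

**Proposition 3.4.** *For every series and every loss of Section 3.1, with or without an intercept, all $N$ regressions can be solved to within $\varepsilon$ of their minimum values in deterministic time $N^{5/3}\log^{O(1)}(NB/\varepsilon)$.*

*Proof.* Expand each piece of $\rho$ and its derivative. At any point of the box of half-side $R+1$, the objective and a subgradient are combinations of $O(1)$ sums (3) and their conjugates. Here $\xi_t=x_t$, the weights are $1,x_t,x_t^2$, and $\mu_k$ is the intercept plus a knot of $\rho$, or is large enough to select all samples. The coefficients are at most $(NB)^{O(1)}$. Lemma 3.3 with $n=K=N$ thus answers one query per frequency within the stated time. Choose $\eta=\varepsilon/(NB)^{O(1)}$ so that the value error, and the subgradient error times the diameter of the box, are at most $\varepsilon/4$.

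Run the center-of-gravity method for all frequencies simultaneously, starting from this box. In each round, query the centroid $c$ of the current polytope and discard the points $v$ with $\langle\hat g,v-c\rangle>0$, where $\hat g$ is the computed subgradient. If $\hat g=0$, then $c$ is already accurate enough. Otherwise the volume shrinks by a factor at most $1-1/e$, by Grünbaum's theorem on cuts through a centroid [20].

The objective is within $\varepsilon/4$ of its minimum on a ball of radius $\varepsilon/(NB)^{O(1)}$. Some point of this ball is discarded within $O(\log(NB/\varepsilon))$ rounds. By the subgradient inequality, the centroid of that round is within $\varepsilon/2$ of optimal. Return the centroid with the smallest computed value. The polytope operations take time polynomial in the number of rounds for each frequency. ∎

#### 3.3.3 Exact Solution of One Regression

We will also need a standard consequence of Megiddo's search theorem [11]. It states that, given $n$ lines and an oracle that locates an unknown point relative to any query line, $O(\log n)$ queries and $O(n)$ further operations locate the point relative to all $n$ lines.

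**Lemma 3.5.** *Let $G(b)=\sum_{h=1}^n\rho_h(\langle b,a_h\rangle)$, where each $\rho_h$ is convex and piecewise quadratic with $O(1)$ pieces. Then $G$ can be minimized exactly over a compact convex polygon $\Pi$ with $O(1)$ edges, possibly degenerate, in $O(n\log^2(2n))$ time.*

*Proof.* We answer a query line as follows. If it misses $\Pi$, report the side containing $\Pi$. Otherwise minimize $G$ on the chord by sorting breakpoints. At the resulting point, sort the $O(n)$ breakpoints of the directional derivative by angle and look for a feasible descent direction. If there is none, stop with a minimizer. If there is one, convexity puts all minimizers strictly on its side of the line.

Apply Megiddo's search to the break lines of $G$. Unless we stop, all answers are strict, so all minimizers lie in one known open cell. There $G$ equals a known convex quadratic $q$. The minimizers of $G$ on $\Pi$ are exactly those of $q$ on $\Pi$ that lie in this cell. They form a nonempty, closed and relatively open subset of the convex set $\arg\min_\Pi q$, and hence all of it. It remains to minimize $q$ on $\Pi$, which takes constant time. ∎

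### 3.4 Fast Huber-Periodogram and Huber-ACF

We now bound the relative error of the ordinates themselves. Rescale so that $\zeta=1$. Let $C=\{t:|x_t|\le1/2\}$ and $p=|C|/N$. **In this subsection, $p$ is bounded below by a positive constant.** The zero padding of RobustPeriod ensures $p\ge1/2$ for every input.

#### 3.4.1 Parseval Bound for Locating the Fits

Define

$$
\Phi_k(b)=\frac2N\sum_t\psi\big(x_t-\langle b,z_{k,t}\rangle\big)z_{k,t},\qquad y_k=\Phi_k(0),\qquad c_l=\frac1N\sum_{t\in C}z_{l,t}.
$$

Thus $\Phi_k=-(2/N)\nabla F_k$. Two FFTs give all $y_k$ and $c_l$, and Parseval's identity gives

$$
\sum_k|y_k|^2=\frac4N\sum_t\psi(x_t)^2\le4,\qquad\sum_l|c_l|^2=p. \tag{4}
$$

Call $k$ *regular* if $|y_k|\le p/16$ and $|c_{2k}|\le p/2$. By (4), at most $1024/p^2+8/p$ frequencies are not regular. Since $c_0=p$, a regular frequency has $2k\not\equiv0$.

**Lemma 3.6.** *For regular $k$, the map $b\mapsto b+\Phi_k(b)$ is $(1-p/2)$-Lipschitz on $|b|\le1/2$. The minimizer $b_k$ is unique, and $|b_k|\le2|y_k|/p$.*

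*Proof.* On this disc, $\Phi_k(b)-\Phi_k(b')=-H(b-b')$ with the real matrix $H=\frac2N\sum_th_tz_{k,t}z_{k,t}^{\top}$. The difference quotients $h_t$ of $\psi$ lie in $[0,1]$ and can be taken equal to 1 on $C$. For unit vectors $u,z$,

$$
\langle u,z\rangle^2=\tfrac12\big(1+\operatorname{Re}(\bar u^2z^2)\big). \tag{5}
$$

Hence the eigenvalues of $H$ lie in $[p-|c_{2k}|,1]\subseteq[p/2,1]$, which proves the Lipschitz bound. The map sends the disc of radius $2|y_k|/p\le1/8$ into itself, so it has a fixed point there. This point minimizes $F_k$. It is the only minimizer, because $F_k$ is strictly convex near it. ∎

#### 3.4.2 Refining the Fits to Relative Accuracy

A *level* is a number $r=2^jN^{-1/2}\le1/2$ with integer $j\ge0$. Put

$$
d_t=\big||x_t|-1\big|,\qquad S_r=\{t:d_t\le r\},\qquad\Lambda=\max\Big\{1,\ \max_r\frac{|S_r|}{rN}\Big\}.
$$

The number $\Lambda$ measures how densely the samples lie at the threshold. Always $\Lambda\le\sqrt N$.

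**Proposition 3.7.** *Let $0<\varepsilon\le1/10$. In time*

$$
\tilde O\Big(N+N^{1/3}\min\big\{\Lambda^2\varepsilon^{-2},\ \Lambda N^{3/2}\big\}^{2/3}\Big), \tag{6}
$$

*one can compute $\hat b_0,\dots,\hat b_{N-1}$ such that, with probability at least $1-1/N$, every $k$ has a Huber minimizer $b_k$ with $|\hat b_k-b_k|\le\varepsilon|b_k|$. The same accuracy is attained deterministically in time $\tilde O(\Lambda^{2/3}N^{4/3})$.*

*Proof.* Solve the $O(1)$ nonregular frequencies by Lemma 3.5. Assign each regular $k$ to the smallest level $r\ge4|y_k|/p$, which exists because $4|y_k|/p\le1/4$. The number $K_r$ of frequencies at level $r$ is $O(r^{-2})$. At the lowest level this is trivial. At any other level $|y_k|>pr/8$, and (4) applies.

First, we separate the part of $\Phi_k$ that an FFT supplies. Let

$$
E_t(v)=\psi(x_t-v)-\psi(x_t)+v\mathbf 1\{|x_t|\le1\},\qquad a_l=\frac1N\sum_{|x_t|\le1}z_{l,t}.
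$$

Then $|E_t(v)|\le|v|$, and $E_t(v)=0$ for $|v|\le d_t$. Since $\langle b,z\rangle z=(b+\bar bz^2)/2$, we have for $|b|\le r$

$$
\Phi_k(b)=y_k-a_0b-a_{2k}\bar b+\frac2N\sum_{t\in S_r}E_t\big(\langle b,z_{k,t}\rangle\big)z_{k,t}. \tag{7}
$$

Split $S_r$ into four groups by the sign of $x_t$ and by whether $|x_t|\le1$. In each group, $E_t(v)=\sigma'(\sigma v-d_t)_+$ for $|v|\le r$, with fixed signs $\sigma,\sigma'$. Its contribution to the last sum is

$$
\sigma'\sum_{t:\ d_t\le\langle\sigma b,z_{k,t}\rangle}\Big(\frac\sigma2\big(b+\bar bz_{k,t}^2\big)-d_tz_{k,t}\Big).
$$

All selected terms have $d_t\le|b|$. Lemma 3.3 therefore evaluates this expression with error at most $2\eta|b|$ per term. Take $\eta=p\varepsilon/64$.

Next, start at $b=0$ and perform $T=\lceil(2/p)\ln(2/\varepsilon)\rceil$ steps $b\leftarrow b+\hat\Phi_k(b)$, where $\hat\Phi_k$ estimates (7) as follows. At each step and level, draw

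$$
s_r=\big\lceil c(\Lambda r/\varepsilon)^2\log(NT)\big\rceil
$$

fresh independent uniform elements of $S_r$, where $c$ depends only on the lower bound for $p$. Replace the mean over $S_r$ by the sample mean. If $s_r\ge|S_r|$, use all of $S_r$ instead.

The terms have modulus at most $|b|$, and their mean is multiplied by $2|S_r|/N\le2\Lambda r$. Apply Hoeffding's inequality to the real and imaginary parts, conditionally on the earlier steps, and take a union bound. For large $c$, with probability at least $1-1/N$, every query with $|b|\le r$ has sampling error at most $p\varepsilon|b|/16$. Including the error of Lemma 3.3,

$$
|\hat\Phi_k(b)-\Phi_k(b)|\le p\varepsilon|b|/8.
$$

Let $e_j$ be the distance from the $j$th iterate to $b_k$, so that $e_0=|b_k|$. If $e_j\le|b_k|$, the iterate has modulus at most $2|b_k|\le r$, and Lemma 3.6 gives

$$
e_{j+1}\le(1-p/2)e_j+p\varepsilon|b_k|/4\le|b_k|.
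$$

By induction this holds at every step. Hence $e_T\le\big((1-p/2)^T+\varepsilon/2\big)|b_k|\le\varepsilon|b_k|$.

Finally, each call to Lemma 3.3 at level $r$ has $n\le\min(s_r,\Lambda rN)$. Since $r\ge N^{-1/2}$,

$$
nK_r=\tilde O\big(N+\min\{\Lambda^2\varepsilon^{-2},\Lambda N^{3/2}\}\big).
$$

There are $O(T\log N)$ calls, which proves (6). Always using all of $S_r$ gives the deterministic bound. ∎

#### 3.4.3 Fisher's Statistic and Huber-ACF

Fisher's statistic is $\max_kP_k/\sum_kP_k$ over a chosen set of frequencies. Up to a factor depending only on the lag $h$, the Huber-ACF is $A(h)=\sum_kP_k\cos(2\pi kh/N)/\sum_kP_k$. RobustPeriod uses the ordinary ordinate at $k=N/2$, which can be computed directly and does not affect the following argument.

**Corollary 3.8.** *Whenever these quantities are defined, the output of Proposition 3.7 gives Fisher's statistic within a factor $1\pm9\varepsilon$, and $A(h)$ within $9\varepsilon$ at every lag, in $O(N\log N)$ further time.*

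*Proof.* Each ordinate is correct within a factor $1\pm3\varepsilon$, and so are their maximum and their sum. The numerator of $A(h)$ has error at most $3\varepsilon\sum_kP_k$. Both stated errors are thus at most $6\varepsilon/(1-3\varepsilon)\le9\varepsilon$. One FFT evaluates all lags. ∎

### 3.5 Exact LAD- and Quantile Periodograms

We now take the quantile loss in (1), with no condition on the series.

#### 3.5.1 Counting and Listing Sign Flips

Let $s_t=1$ if $x_t\ge0$, and $s_t=-1$ otherwise. Put $Y_k=\sum_t(\tau-\mathbf 1\{x_t<0\})z_{k,t}$. Checking the two signs gives

$$
F_k(b)=F_k(0)-\langle b,Y_k\rangle+\sum_t\big(\langle b,s_tz_{k,t}\rangle-|x_t|\big)_+. \tag{8}
$$

Only the *flips* $V_k(b)=\{t:\langle b,s_tz_{k,t}\rangle>|x_t|\}$ contribute to the last sum. The minimizers may be large, but they have few flips.

**Lemma 3.9.** *In $O(N\log^2N)$ time one can compute numbers $\kappa_k\ge\sqrt N$ with $\sum_k\kappa_k=O(N^{3/2})$, such that every minimizer $b$ of $F_k$ has $|V_k(b)|\le\kappa_k$.*

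*Proof.* For $2^j\le N$, let $A_j$ consist of the $2^j$ times with smallest $|x_t|$. Compute by FFT

$$
U_{j,k}=\sum_{t\in A_j}s_tz_{k,t},\qquad W_{j,k}=\sum_{t\in A_j}z_{k,t}^2,
$$

and put $\kappa_k=\sqrt N+24|Y_k|+8\sum_j(|U_{j,k}|+|W_{j,k}|)$. Parseval's identity and the Cauchy–Schwarz inequality give

$$
\sum_k|Y_k|\le N^{3/2},\qquad\sum_k|U_{j,k}|\le N2^{j/2},\qquad\sum_k|W_{j,k}|\le N2^{(j+1)/2}.
$$

Summing over $j$ proves the bound on $\sum_k\kappa_k$.

There are no flips at $b=0$. Let $b\ne0$ be a minimizer, and put $v_t=\langle b/|b|,s_tz_{k,t}\rangle$. The left derivative of (8) at $b$ along the ray from the origin is nonpositive, so

$$
\sum_{t\in V_k(b)}v_t\le|Y_k|. \tag{9}
$$

All these terms are positive. A flip with $|x_t|\ge|b|/8$ has $v_t>1/8$, so there are at most $8|Y_k|$ such flips.

It remains to bound the number $a$ of times with $|x_t|<|b|/8$. If $a>0$, choose $j$ with $2^j\le a<2^{j+1}$. Every $t\in A_j$ with $v_t\ge1/8$ is a flip. Using (9), the inequality $v_+\ge(v+v^2)/2$ on $[-1,1]$, and (5), we obtain

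$$
|Y_k|\ge\sum_{t\in A_j}\Big((v_t)_+-\frac18\Big)\ge\frac{2^j}8-\frac{|U_{j,k}|}2-\frac{|W_{j,k}|}4.
$$

Hence $a\le16|Y_k|+8|U_{j,k}|+4|W_{j,k}|$. Adding the two counts completes the proof. ∎

**Lemma 3.10.** *Given one point $\beta_k$ for each frequency, all sets $V_k(\beta_k)$ can be listed exactly in time $\tilde O(N^{3/2}+\sum_k|V_k(\beta_k)|)$.*

*Proof.* Apply Lemma 3.1 with $Q=\lceil\sqrt N\rceil$, and split the classes into $\tilde O(\sqrt N)$ batches of at most $Q$ frequencies. For each batch, run and sign $s$, build a balanced binary tree whose leaves are the arcs of $\langle s\beta_k,z_{k,t}\rangle$. Each node stores the upper envelope of its arcs as a list of label intervals.

By Lemma 3.2, two arcs alternate only $O(1)$ times along an envelope. A sequence on $m$ symbols with this property and no immediate repetitions has length $O(m\log^*m)$ [21]. Merging the children's envelopes by Lemma 3.2 therefore builds a tree in $\tilde O(Q)$ time. All trees of one batch take $\tilde O(N)$ time.

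For each $t$, search the tree of its run and sign $s_t$, entering only nodes whose envelope exceeds $|x_t|$ at $j(t)$. Every entered node leads to a reported flip. The search thus costs $\tilde O(1)$, plus $\tilde O(1)$ per flip. Summing over times and batches gives the bound. ∎

#### 3.5.2 Searching a Region with Few Flips

To use these lemmas, the search itself must avoid points with many flips.

**Proposition 3.11.** *For every series and every $0<\tau<1$, a randomized algorithm computes exact minimizers of all $N$ quantile regressions (1) in time $\tilde O(N^{3/2})$, with probability at least $1-1/N$.*

*Proof.* Treat the frequencies with $2k\equiv0$ by Lemma 3.5. For every other $k$, draw $\lfloor N/(2\kappa_k)\rfloor$ independent uniform times. Let $\Pi_k$ be the set of points of $[-R,R]^2$ at which none of these times is a flip. It is a convex polygon containing the origin, and can be constructed in $\tilde O(\sqrt N)$ time. By Lemma 3.9 and a union bound, it contains a fixed minimizer with probability at least $1/2$.

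The sets $V_k(b)$ are determined by an arrangement of $N$ lines, so there are $O(N^2)$ of them. If $\kappa_k\le N/2$, the sample misses a given set of size $h$ with probability at most $e^{-h/(4\kappa_k)}$. If $\kappa_k>N/2$, every set has size at most $2\kappa_k$. Thus, with probability at least $1-N^{-5}$, all points of $\Pi_k$ have $O(\kappa_k\log N)$ flips. When this holds for all $k$, a round of queries $\beta_k\in\Pi_k$ to Lemma 3.10 costs $\tilde O(N^{3/2})$.

We minimize every $F_k$ over $\Pi_k$ in $O(\log N)$ such rounds. A flip anywhere in a convex polygon is a flip at one of its vertices. For a subpolygon with $O(1)$ vertices, we can therefore list the flips at the vertices, drop all other terms from the sum in (8), and minimize exactly by Lemma 3.5. Apart from the listing, this costs $\tilde O(\kappa_k)$.

In particular, we can evaluate the convex function

$$
G_k(u)=\min\{F_k(b):b\in\Pi_k,\ \operatorname{Re}b=u\}.
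$$

Let $u_1<\dots<u_m$ be the distinct abscissas of the vertices of $\Pi_k$. Binary search on the sign of $G_k(u_{j+1})-G_k(u_j)$ finds an index $j$ minimizing $G_k(u_j)$. By convexity, the minimum over $\Pi_k$ is attained in the slab between $u_{\max(1,j-1)}$ and $u_{\min(m,j+1)}$. This part of $\Pi_k$ has at most six vertices, so we minimize over it as above.

Repeat the procedure $\lceil3\log_2N\rceil$ times, keeping the point of least objective for each $k$. A given frequency misses its minimum in every repetition with probability at most $N^{-3}$. A union bound over both kinds of failure completes the proof. ∎

## 4 Comparisons and Discussions

### 4.1 Comparisons with Existing Algorithms

Table 1 lists the costs of computing all frequencies. Solving the regressions separately on the full series takes at least order $N^2$ operations in every row.

**Table 1: Running times of FastHuber.**

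| Loss | Input | Guarantee | Time |
|---|---|---|---|
| Huber, zero-padded | any | relative error $\varepsilon$ | $\tilde O(\min\{N\varepsilon^{-4/3},N^{5/3}\})$ |
| Huber, zero-padded | $\Lambda=\log^{O(1)}N$ | relative error $N^{-1/2}$ | $\tilde O(N)$ |
| Huber, zero-padded | $\Lambda=\log^{O(1)}N$ | relative error $\varepsilon$ | $\tilde O(N^{4/3})$ |
| LAD or quantile, no intercept | any | exact | $\tilde O(N^{3/2})$ |
| Convex piecewise quadratic, optional intercept | any | objective error $\varepsilon$ | $N^{5/3}\log^{O(1)}(NB/\varepsilon)$ |

The last row includes the expectile and asymmetric Huber losses [7]. These are operation counts. We have run no experiments and do not analyze floating-point rounding.

The condition on $\Lambda$ is mild. Suppose that the samples before padding have uniformly bounded marginal densities, in units of $\zeta$, with arbitrary dependence. Then $\mathbb E|S_r|=O(rN)$, and summing over levels gives $\mathbb E\Lambda=O(\log N)$. For an arbitrary fixed series, one can instead draw $\ln\zeta$ uniformly from an interval of length $\theta\le1$. Each sample then lies in $S_r$ with probability at most $\theta^{-1}\ln\frac{1+r}{1-r}\le3r/\theta$, so $\mathbb E\Lambda=O(\theta^{-1}\log N)$.

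### 4.2 Role of the Components

*Relative accuracy.* For regular $k$, convexity and Lemma 3.6 give $F_k(0)-F_k(b_k)\le N|y_k|^2/p$. By (4) and $\psi^2\le2\rho$, these gains sum to at most $(8/p)\sum_t\rho(x_t)$. Thus $b=0$ is within a factor $1+\varepsilon$ of optimal at all but $O(1/\varepsilon)$ frequencies. A multiplicative guarantee on the objective therefore says little about the periodogram, while Proposition 3.7 controls even its smallest ordinates.

*Zero padding.* The padding was introduced in [1] to obtain the ACF. It also supplies the curvature used in Lemma 3.6. Without it, the fits need not be small: if all $|x_t|\ge2$, then $F_k$ is affine on the unit disc, and $|b_k|\ge1$ whenever $y_k\ne0$.

*Shared sweep.* Replacing Lemma 3.3 by direct summation changes (6) to $\tilde O(N+\min\{\Lambda^2\varepsilon^{-2},\Lambda N^{3/2}\})$. This simpler variant is already near-linear for fixed $\varepsilon$. The sweep is what keeps high precision subquadratic on every input.

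## 5 Conclusion

In this paper we show that robust harmonic regressions at different frequencies can share most of their work. The Huber-periodogram and Huber-ACF of RobustPeriod can be computed to any fixed accuracy in near-linear time, and to arbitrary precision in subquadratic time. The LAD-periodogram can be computed exactly in time $\tilde O(N^{3/2})$. We do not know whether the exponents $4/3$, $3/2$ and $5/3$ are optimal.
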